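\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\G}{\mathbf{G}}
\newcommand{\SUP}{\mathbf{SUP}}
\newcommand{\FSUP}{\mathbf{FSUP}}
\newcommand{\LOC}{\mathbf{LOC}}
\newcommand{\tick}{\mathit{tick}}
\newcommand{\ord}{\mathrm{ord}}

\title{One Timed Supervisor Localization for All Clock Resolutions,\\
When Nonblocking Does Not Depend on Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how optimal supervision of a Brandin--Wonham timed discrete-event
system depends on the number $N$ of clock ticks per time unit. The plant is
arbitrary; marking and specification are untimed, with strict deadlines
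expressed by watchdog events. We call a supervisor \emph{firmly} nonblocking
if task completion does not rely on how ties are resolved when an upper time
bound expires. For safety specifications this is no restriction. Under firm
nonblocking, one computable set of local controllers and local preemptors,
equipped with timers, is exactly optimal at every feasible resolution. Only
its thresholds change with $N$, although our bound on its size is
nonelementary in the plant. Moreover, feasibility is monotone in $N$, and
deciding whether some resolution is feasible is EXPTIME-complete. Under
ordinary nonblocking all three conclusions fail: the size of local
controllers can be unbounded, every set of integers $N\ge2$ decidable in time
polynomial in $N$ is the set of feasible resolutions of some plant, and the
existence of a feasible resolution is undecidable.
\end{abstract}

\section{Introduction}\label{sec:intro}

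Supervisor localization, introduced by Cai and Wonham \cite{CW}, replaces an
optimal supervisor by local devices that jointly produce the same behavior.
Zhang, Cai, Gan, Wang and Wonham \cite{ZCGWW} carried the method over to the
timed discrete-event systems (TDES) of Brandin and Wonham \cite{BW}. They
construct a local controller for each prohibitible event and a local
preemptor for each forcible event. They point out that these devices carry no
timer information, and that their small size is an empirical observation.

Such a device measures time by passing through one state per tick, and the
length of a tick is the designer's choice. With $N$ ticks per time unit, a
plant with $k$ running timers can have on the order of $N^k$ states, and each
new $N$ requires a new synthesis and a new localization. This raises three
questions. Can the optimal local logic be written down once, for all $N$?
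Does a solvable control problem remain solvable when the clock is made
faster? Can one decide whether any clock is fast enough?

Several lines of work bear on these questions. Gohari and Wonham \cite{GW}
obtain smaller supervisors by using a slower clock, at the price of
optimality. Dense-time synthesis \cite{MPS}, including synthesis with
forcible events \cite{RRF}, dispenses with ticks, but its supervisors may
need more precision than any fixed clock provides. For timed automata,
Cassez, Henzinger and Raskin \cite{CHR} proved it undecidable whether a
safety controller exists at some sampling rate. Decidability is known for
sampling problems without an opponent \cite{KP,AKY}, and for the different
problem in which the controller's delays are perturbed \cite{SBMR}. To our
knowledge, the three questions have not been answered for TDES.

The principal contribution of this paper is to answer them for arbitrary
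activity graphs with untimed marking and specification. The answers turn on
one feature of nonblocking. In the ordinary definition, the path to a marker
state may require a favorable ordering of events at an instant when an upper
time bound expires. \emph{Firm} nonblocking excludes such reliance on ties.
The two notions agree, in particular, for safety problems.
\begin{itemize}
\item Under firm nonblocking, all three answers are yes. One computable set
of local controllers and preemptors with timers is optimal for every feasible
$N$ (Theorem~\ref{thm:main}). Feasibility is monotone in $N$, and the
existence of a feasible $N$ is EXPTIME-complete (Theorem~\ref{thm:rate}).
\item Under ordinary nonblocking, all three answers are no
(Theorem~\ref{thm:univ} and Corollary~\ref{cor:neg}). For instance, there is
a plant that has a supervisor exactly when $N$ is prime.
\end{itemize}
Theorem~\ref{thm:main} is a structural result. Its size bound is independent
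of $N$ but very large, and its local devices may observe all events.

The positive results rest on a property of the Brandin--Wonham model: forcing
preempts the tick, but never an uncontrollable event. A supervisor can
therefore imitate a slower clock with unevenly spaced ticks. We let it move
these ticks during operation, and show that $2k+4$ movable ticks suffice.
Several tools are borrowed. Rounding of time comes from digitization
\cite{HMP}, and our game for nonblocking is in the spirit of obliging games
\cite{CHL}. Excluding infinite monotone chains, bounding finite chains by
pumping, and then choosing midpoints follows work on one-sided games over
ordered data \cite{EFK,BP}. In our problem both players choose times, and the
movable ticks are what reduces it to a one-sided game. The separation of
short and long intervals follows Rackoff \cite{Rackoff}. The negative result
adapts the encoding of counters by clock phases in \cite{AHV,CHR}.

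Section~\ref{sec:prelim} recalls the model and Section~\ref{sec:form} states
the problem. Section~\ref{sec:proc} gives the construction and the main
results, Section~\ref{sec:case} an example, and Section~\ref{sec:concl} our
conclusions. The lower bounds are proved in the Appendix.

\section{Preliminaries on Timed Discrete-Event Systems}\label{sec:prelim}

An \emph{activity graph} is a finite deterministic automaton
\[
\G_{act}=(A,\Sigma_{act},\delta_{act},a_0,A_m).
\]
An event $\sigma$ is \emph{active} at $a\in A$ if $\delta_{act}(a,\sigma)$ is
defined. Let $k\ge1$ bound the number of events active at any one activity.
Each event has time bounds $l_\sigma\le u_\sigma$, with
$l_\sigma\in\mathbb N$ and $u_\sigma\in\mathbb N\cup\{\infty\}$, measured in
time units. Let $M$ be the largest finite bound. An event is
\emph{prospective} if $u_\sigma<\infty$ and \emph{remote} otherwise. We are
given a set $\Sigma_{hib}$ of remote events, called \emph{prohibitible}, and
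a set $\Sigma_{for}\subseteq\Sigma_{act}$ of \emph{forcible} events. The
events in $\Sigma_{act}-\Sigma_{hib}$ are \emph{uncontrollable}. We refer to
all these data as a \emph{plant}.

For a \emph{resolution} $N\ge1$, let $\G_N$ be the TDES \cite{BW} over
$\Sigma=\Sigma_{act}\cup\{\tick\}$ with time bounds $Nl_\sigma,Nu_\sigma$. We
let timers count upward. A state is a pair $(a,x)$, where $x_\sigma=0$ for
inactive $\sigma$. For active $\sigma$, the timer $x_\sigma$ counts the ticks
since $\sigma$ last became active or occurred, up to the ceiling $Nu_\sigma$
if $\sigma$ is prospective and $Nl_\sigma$ if it is remote. An active event
is \emph{eligible} if $x_\sigma\ge Nl_\sigma$, and \emph{expired} if
$x_\sigma=Nu_\sigma$. A state is \emph{urgent} if some event is expired, and
$\tick$ is eligible exactly at the nonurgent states. Expired events are
always eligible and uncontrollable. The initial state is $(a_0,0)$, and
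$(a,x)$ is marked if $a\in A_m$. We call a string marked or urgent if the
state it leads to is so.

A prefix-closed language $F\subseteq L(\G_N)$ is \emph{controllable} if, for
every $s\in F$,
\begin{enumerate}
\item[(i)] $s\sigma\in F$ for every uncontrollable $\sigma$ eligible after
$s$; and
\item[(ii)] if $s$ is not urgent, then $s\sigma\in F$ for some
$\sigma\in\Sigma_{for}\cup\{\tick\}$.
\end{enumerate}
It is \emph{nonblocking} if each of its strings has a marked extension in
$F$.

Throughout, a specification is a regular language over $\Sigma_{act}$. Taking
the product of $\G_{act}$ with a complete automaton for this language changes
the marking but not the timed behavior. We therefore assume that the
specification has been absorbed into $A_m$. The optimal supervisor $\SUP_N$
then generates the largest controllable and nonblocking prefix-closed
sublanguage of $L(\G_N)$. A \emph{safety problem} is one in which no marked
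activity is reachable from an unmarked one.

Temporal requirements enter through watchdogs, that is, additional
uncontrollable events with bounds $(c,c)$. Since a watchdog may go first in a
tie, the deadlines expressed in this way are strict. Specifications that
count ticks directly are outside our scope.

\section{Formulation of Uniform Localization Problem}\label{sec:form}

We first define nonblocking without reliance on ties.

\begin{defn}\label{def:firm}
Let $F\subseteq L(\G_N)$ be prefix-closed and controllable. The \emph{firmly
coreachable} strings form the least subset $F'\subseteq F$ that contains
$s\in F$ whenever
\begin{enumerate}
\item[(i)] $s$ is marked; or
\item[(ii)] $s$ is not urgent and $s\sigma\in F'$ for some
$\sigma\in\Sigma$; or
\item[(iii)] $s$ is urgent and $s\sigma\in F'$ for every expired $\sigma$.
\end{enumerate}
We call $F$ \emph{firmly nonblocking} if $F'=F$.
\end{defn}

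Thus the plant cooperates in reaching a marker state, as usual, except that
once a time bound has expired, any expired event may come next. Firm
nonblocking implies nonblocking and is preserved under unions. Hence there is
a largest controllable and firmly nonblocking language. Let $\FSUP_N$
generate it, with the marking of $\G_N$. We call $N$ \emph{firmly feasible}
if $L(\FSUP_N)\ne\emptyset$, and \emph{feasible} if $L(\SUP_N)\ne\emptyset$.

We have $L(\FSUP_N)\subseteq L(\SUP_N)$, with equality whenever $\SUP_N$ is
firmly nonblocking. Equality holds for every safety problem, since all
strings of $\SUP_N$ are then marked.

Next we specify the form of the local devices.

\begin{defn}
A \emph{timer automaton} is a deterministic automaton over $\Sigma$ with
finitely many locations, some of them marked, and finitely many timers, each
with a ceiling. Timers start at $0$, and each $\tick$ advances those below
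their ceilings. Each transition has a guard and a set of timers that it
resets to $0$. A guard is a Boolean combination of tests $x-y\ge c$, where
$x$ and $y$ are timers or $0$, and $c\in\mathbb Z$. The \emph{size} is the
number of symbols in the description, each name and each constant counting as
one symbol. In a \emph{uniform} timer automaton, all ceilings and constants
are expressions $iN+j$ with $i,j\in\mathbb Z$.
\end{defn}

For each $N$, a uniform timer automaton is a generalized TDES in the sense of
\cite{ZCGWW}. The family $\G_N$ is itself a uniform timer automaton.

Say that $\LOC$ \emph{blocks} $\sigma$ after $s$ if $s\in L(\LOC)$ and
$s\sigma\in L(\G_N)-L(\LOC)$. Following \cite{ZCGWW}, a \emph{local
controller} for $\beta\in\Sigma_{hib}$ blocks only $\beta$. A \emph{local
preemptor} for $\alpha\in\Sigma_{for}$ blocks only $\tick$, and only after
strings $s$ with $s\alpha\in L(\G_N)\cap L(\LOC)$. A set of such devices is
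\emph{control equivalent} to a supervisor if its synchronous product with
$\G_N$ has the closed and marked languages of that supervisor.

The \emph{Uniform Localization Problem} is to construct uniform timer
automata $\LOC^C_\beta$ ($\beta\in\Sigma_{hib}$) and $\LOC^P_\alpha$
($\alpha\in\Sigma_{for}$) which, for every firmly feasible $N$, are local
controllers and preemptors control equivalent to $\FSUP_N$.

\section{Procedure of Uniform Localization}\label{sec:proc}

We describe $\FSUP_N$ by the winning states of a game. We then show that
winning is preserved when ticks are inserted, and also when ticks are removed
from sufficiently long intervals.

\subsection{Imitation of a Slower Clock}

The \emph{control game} is played in rounds on the states of $\G_N$.
\begin{itemize}
\item At an urgent state, the plant executes any eligible uncontrollable
event. It \emph{complies} if that event is expired.
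\item At a nonurgent state, the supervisor names two eligible events: a
\emph{fallback} in $\Sigma_{for}\cup\{\tick\}$ and a \emph{request} in
$\Sigma$. The plant executes one of these or any eligible uncontrollable
event. It \emph{complies} if it executes the request.
\end{itemize}
A round is \emph{credited} if it starts at a marked state or the plant does
not comply. The supervisor wins if infinitely many rounds are credited. Let
$W_N$ be the set of states from which it has a winning strategy.

\begin{lem}\label{lem:game}
$L(\FSUP_N)$ is the set $F_W$ of strings of $L(\G_N)$ all of whose prefixes
lead into $W_N$.
\end{lem}

\begin{proof}
Let $F$ be controllable and firmly nonblocking. Rank its strings by the stage
at which they enter $F'$ in Definition~\ref{def:firm}. From $s\in F$ the
supervisor can keep the play in $F$. Controllability supplies a fallback. The
request is an event that lowers the rank, or the fallback if the current
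string is marked. Every uncredited round lowers the rank, so this strategy
wins. Hence $F\subseteq F_W$.

Conversely, every outcome of a round played by a winning strategy is winning,
so $F_W$ is controllable. Fix $s\in F_W$ and a winning strategy from its
state. The extensions of $s$ produced by this strategy through uncredited
rounds form a tree, which is finite by K\"onig's lemma. An unmarked node has
as children its requested extension if it is nonurgent, and all its
extensions by expired events if it is urgent. By induction from the leaves,
$s$ is firmly coreachable in $F_W$.
\end{proof}

To compare resolutions we record time by \emph{phases} $0,\dots,N-1$. A
\emph{configuration} at resolution $N$ is a tuple
\[
q=\big(a,\ p,\ (m_\sigma,p_\sigma)_{\sigma\text{ active at }a}\big),
\qquad 0\le p,p_\sigma<N,\quad 0\le m_\sigma\le M+1.
\]
Here $p$ is the current phase and $p_\sigma$ is the phase at which the timer
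of $\sigma$ started. A timer starts with $(m_\sigma,p_\sigma)=(0,p)$. A
$\tick$ increases $p$ modulo $N$; when $p$ wraps around, every $m_\sigma$
increases by one, up to $M+1$. For an integer $c\le M$, the timer has run for
at least $cN$ ticks exactly when
\begin{equation}\label{eq:test}
m_\sigma>c,\qquad\text{or}\qquad m_\sigma=c\ \text{ and }\ p\ge p_\sigma .
\end{equation}
We use \eqref{eq:test} with $c=l_\sigma$ and $c=u_\sigma<\infty$ to define
eligibility and expiry, and hence the control game, on all configurations. A
configuration that represents a state of $\G_N$ has the same game tree as
that state. We write $q\sigma$ for the successor of $q$ under $\sigma$. The
phases $p$ and $p_\sigma$ are called \emph{occupied}.

Partition the phases into $n$ nonempty intervals, called \emph{cells}, and
number these $0,\dots,n-1$ in order. Replacing every phase in $q$ by the
number of its cell gives a configuration $\pi(q)$ at resolution $n$, called a
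\emph{coarsening} of $q$. From \eqref{eq:test} we obtain:
\begin{enumerate}
\item[(P1)] An event $\sigma\in\Sigma_{act}$ that is eligible (or expired) at
$q$ is eligible (or expired) at $\pi(q)$, and $\pi(q\sigma)=\pi(q)\sigma$.
\item[(P2)] If $p$ is last in its cell, then $q$ and $\pi(q)$ have the same
eligible and expired events. If they are nonurgent,
$\pi(q\,\tick)=\pi(q)\,\tick$.
\item[(P3)] If $p$ is not last in its cell and $q$ is nonurgent, then
$\pi(q\,\tick)=\pi(q)$.
\end{enumerate}
Indeed, $p\ge p_\sigma$ implies $\pi(p)\ge\pi(p_\sigma)$, and the converse
holds when $p$ is last in its cell. We call the ticks in (P3) \emph{idle}.

Suppose the supervisor has decided how to play a round at $\pi(q)$. It
\emph{imitates} that round from $q$ as follows. At a nonurgent configuration
whose current phase is last in its cell, it names the same fallback and
request. At any other nonurgent configuration, it names $\tick$ for both.

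\begin{lem}\label{lem:imitate}
Under imitation, after fewer than $N$ idle ticks, the plant executes an event
$\sigma$ that is a legal answer in the round at $\pi(q)$. The resulting
configuration has coarsening $\pi(q)\sigma$. If this answer makes the coarse
round credited, the round executing $\sigma$ is credited too. Consequently,
if a coarsening of $q$ is winning, then $q$ is winning.
\end{lem}

\begin{proof}
Idle ticks leave the coarsening unchanged. The first other event is either
uncontrollable, in which case (P1) applies, or is the fallback or request at
the end of a cell, in which case (P2) applies. This proves the first two
claims.

Suppose the round executing $\sigma$ is uncredited. Then the activity is
unmarked. Moreover, $\sigma$ is either expired, and so expired at $\pi(q)$,
or is the request made at $\pi(q)$. Thus the coarse round is uncredited. The
last claim follows by imitating a winning strategy round by round.
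\end{proof}

\subsection{Compression of Long Intervals}

A \emph{frame} for $q$ is a partition of its phases into $n$ intervals,
called \emph{blocks}, in which each occupied phase is a block by itself.
Blocks with more than one phase are \emph{elastic}. Block boundaries,
including the two outer ones, are \emph{fixed cuts}.

The \emph{grid game} of the frame forgets the lengths of the blocks. A
position consists of a subdivision of the elastic blocks by at most $2k+4$
\emph{mobile cuts}, together with a configuration whose phases are the
resulting cells. Only the order of the cuts is recorded. Initially there are
no mobile cuts, and the configuration is the coarsening of $q$ by the frame.
A round has three steps.
\begin{enumerate}
\item The supervisor deletes any set of mobile cuts. This coarsens the
configuration.
\item It may insert one new mobile cut, splitting an unoccupied cell of an
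elastic block, provided the limit $2k+4$ is respected. The cells are
renumbered.
\item One round of the control game is played on the resulting configuration.
\end{enumerate}
Every inserted cut counts as a new object. A \emph{drift} is a sequence
$c_1,c_2,\dots$ of mobile cuts in which every $c_{i+1}$ is inserted as the
immediate right neighbor of $c_i$, or every $c_{i+1}$ as the immediate left
neighbor. The supervisor wins if infinitely many rounds are credited and
there is no infinite drift. The game depends only on the initial coarsening
and on which blocks are elastic.

\begin{lem}\label{lem:togrid}
If $q$ is winning, the supervisor wins the grid game of every frame for $q$.
\end{lem}

\begin{proof}
The supervisor privately plays a winning strategy from $q$, at the resolution
$N$ of $q$. It assigns to each cut a boundary between two of these $N$
phases, so that the grid configuration is the corresponding coarsening of the
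private one. It keeps every occupied cell a single phase, as is true
initially.

Let $p^+=(p+1)\bmod N$. In Step~1 it deletes the mobile cuts that border
neither an occupied phase nor $p^+$. The left boundary of $p^+$ is already a
cut. If the cell of $p^+$ has more than one phase, that cell is unoccupied
and lies in an elastic block, and in Step~2 the supervisor inserts the right
boundary of $p^+$. Each mobile cut now borders one of at most $k+2$ phases,
so there are at most $2k+4$.

By (P1) and (P2), the moves of Step~3 correspond exactly to those of the
private round, with the same credit. Any newly occupied phase is $p^+$, so
the invariant persists. Infinitely many rounds are therefore credited. The
boundaries assigned along a drift are strictly monotone, and only finitely
many boundaries exist. Hence no drift is infinite.
\end{proof}

The drifts of this strategy may have length comparable to $N$. The next lemma
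removes that dependence. We use two standard facts. A nondeterministic
B\"uchi automaton with $b$ states has an equivalent deterministic parity
automaton with $b^{O(b)}$ states and $O(b)$ priorities \cite{Piterman}. A
parity game with $v$ vertices and $d$ priorities has positional winning
strategies and can be solved in time $v^{O(d)}$ \cite{Zielonka}.

\begin{lem}\label{lem:drift}
There is an absolute integer constant $\gamma$ such that, with
\[
D(n):=|A|\,\big((M+2)(n+k)\big)^{\gamma k},
\]
a grid game with $n$ blocks can be solved in time $D(n)^{O(k)}$. If the
supervisor wins, it has a winning strategy under which every drift has at
most $D(n)$ cuts.
\end{lem}

\begin{proof}
The number of positions and intermediate choices is
$|A|((M+2)(n+k))^{O(k)}$. The plays lost by the supervisor are recognized by
a B\"uchi automaton with $O(k)$ states that reads the rounds. It either
guesses a point after which no round is credited, or guesses a drift. In the
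second case it stores the direction and the rank of the current cut among the
mobile cuts, and visits an accepting state whenever it passes to the next
cut. Determinization and a product give a parity game with $O(k)$ priorities
and, for suitable $\gamma$, at most $D(n)$ vertices.

Fix a positional winning strategy, and suppose one of its plays has a drift
of $D(n)+1$ cuts. Two of them, $c_i$ and $c_j$ with $i<j$, are inserted in
rounds that start at the same vertex. Steps~1 and~2 of these rounds are
identical, so $c_j$ takes the place that $c_i$ had. The plant can now repeat
the intervening rounds forever. The copies of $c_i,\dots,c_j$ join into an
infinite drift, a contradiction.
\end{proof}

\begin{lem}\label{lem:fromgrid}
Let $q$ have a frame with $n$ blocks in which every elastic block has at
least $4^{D(n)}$ phases. If the supervisor wins its grid game, then $q$ is
winning.
\end{lem}

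\begin{proof}
Put $D=D(n)$ and take the strategy of Lemma~\ref{lem:drift}. We give each cut
$c$ an integer position $v(c)$, so that the cell between neighboring cuts $y$
and $z$ consists of the phases $v(y),\dots,v(z)-1$. Fixed cuts take their
positions from the frame, and receive labels $\lambda=\rho=0$. When $c$ is
inserted between a left neighbor $y_0$ and a right neighbor $z_0$, set
\[
v(c)=\Big\lfloor\frac{v(y_0)+v(z_0)}2\Big\rfloor,\qquad
\lambda(c)=\lambda(y_0)+1,\qquad \rho(c)=\rho(z_0)+1 .
\]
Each of these labels is the length of a drift, and so is at most $D$.

We claim that whenever $y$ and $z$ are simultaneously present cuts of one
elastic block, its ends included, with $y$ left of $z$,
\begin{equation}\label{eq:room}
v(z)-v(y)\ \ge\ 2^{\,2D-\lambda(y)-\rho(z)} .
\end{equation}
This holds initially and is unaffected by deletion. Consider the insertion of
$c$, and let $y$ be $y_0$ or a cut to its left in the block. By
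\eqref{eq:room} for $y,z_0$,
\[
v(c)-v(y)\ \ge\ \Big\lfloor\frac{v(z_0)-v(y)}2\Big\rfloor
\ \ge\ 2^{\,2D-\lambda(y)-\rho(c)},
\]
where the last exponent is nonnegative. Similarly, if $z$ is $z_0$ or a cut
to its right in the block,
\[
v(z)-v(c)\ \ge\ \frac{v(z)-v(y_0)}2\ \ge\ 2^{\,2D-\lambda(c)-\rho(z)} .
\]
This proves the claim. In particular, all cells are nonempty.

Starting from $q$, the supervisor now maintains a play of the grid game whose
configuration is the coarsening of the actual one by these cells. Deleting
cuts preserves this relation. So does inserting a cut, because the split cell
contains no occupied phase. Step~3 is carried out by imitation. By
Lemma~\ref{lem:imitate}, the grid play is infinite and each of its credits
gives a credit in the actual play. Hence the supervisor wins.
\end{proof}

A \emph{gap} of $q$ is a maximal interval of unoccupied phases in
$\{0,\dots,N-1\}$. There are at most $k+2$ gaps. Define
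\begin{equation}\label{eq:C}
C_0=1,\qquad C_{i+1}=4^{D((k+2)C_i+k+1)},\qquad C=C_{k+3}.
\end{equation}
The \emph{truncation} $\widehat q$ is obtained by shortening every gap longer
than $C$ to length $C$. Its resolution is at most $(k+2)C+k+1$.

\begin{prop}\label{prop:trunc}
A configuration $q$ is winning if and only if $\widehat q$ is winning.
\end{prop}

\begin{proof}
Since $\widehat q$ is a coarsening of $q$, one direction is
Lemma~\ref{lem:imitate}. For the other, one of the $k+3$ disjoint intervals
$(C_i,C_{i+1}]$, $0\le i\le k+2$, contains the length of no gap of $q$. Fix
such an $i$. Make each gap longer than $C_{i+1}$ one block, and each
remaining phase a block by itself. This frame has $n\le(k+2)C_i+k+1$ blocks.
If $q$ is winning, the supervisor wins its grid game by
Lemma~\ref{lem:togrid}. The corresponding frame for $\widehat q$ has the same
grid game, and its elastic blocks have length at least
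$C_{i+1}\ge4^{D(n)}$. By Lemma~\ref{lem:fromgrid}, $\widehat q$ is winning.
\end{proof}

\subsection{Main Results}

The local devices are constructed in three steps.

\textbf{(Step 1)} Compute $C$ from \eqref{eq:C}, and solve the finite control
games at all resolutions up to $(k+2)C+k+1$.

\textbf{(Step 2)} Represent a state $(a,x)$ of $\G_N$ by the configuration
with
\[
p=N-1,\qquad m_\sigma=\lfloor x_\sigma/N\rfloor,\qquad
p_\sigma=N-1-(x_\sigma\bmod N).
\]
Its truncation is determined by $a$, the $m_\sigma$, and the pairwise
differences of the numbers $0$, $N$ and $x_\sigma\bmod N$, clipped to
$[-C-1,C+1]$. Apart from $a$, these data are determined by the outcomes of
the tests
\[
x-y\ge iN+j,\qquad |i|\le M+1,\quad |j|\le C+1,
\]
where $x$ and $y$ are timers or $0$. Let $\Phi_a$ be the Boolean combination
of these tests stating that the truncation is one of the winning
configurations found in Step~1.

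\textbf{(Step 3)} Each device is a copy of the uniform timer automaton $\G_N$
with one kind of transition restricted. In $\LOC^C_\beta$, the event $\beta$
is allowed only if the $\beta$-successor satisfies $\Phi$. In
$\LOC^P_\alpha$, the event $\tick$ is blocked if the $\tick$-successor
violates $\Phi$, the event $\alpha$ is eligible, and the $\alpha$-successor
satisfies $\Phi$.

\begin{thm}\label{thm:main}
For every plant as in Section~\ref{sec:prelim}, Steps~1--3 compute a solution
of the Uniform Localization Problem. The resulting local controllers and
preemptors have size independent of $N$, and are control equivalent to the
optimal firmly nonblocking supervisor $\FSUP_N$ at every firmly feasible $N$.
For a safety problem, they are control equivalent to $\SUP_N$ at every
feasible $N$.
\end{thm}

The constant $C$ is bounded by a tower of exponentials of height $O(k)$. The
choice of a clock can be settled at much lower cost.

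\begin{thm}\label{thm:rate}
For plants as in Section~\ref{sec:prelim}, the following hold.
\begin{enumerate}
\item[(a)] If $N$ is firmly feasible, so is every $N'\ge N$.
\item[(b)] If some resolution is firmly feasible, the least one is at most
$1+4^{D(2)}$. For fixed $k$ and $M$ this is $2^{O(|A|)}$. There is a family
with fixed $k$ and $M$ for which the least one is $2^{\Omega(|A|)}$.
\item[(c)] With time bounds in binary, deciding whether some resolution is
firmly feasible is EXPTIME-complete. Hardness holds for safety problems.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:trunc}, for every $N$, a state $(a,x)$ satisfies
$\Phi_a$ if and only if it lies in $W_N$. A successor state is obtained by
replacing each timer $x_\sigma$ by $0$, $x_\sigma$ or $x_\sigma+1$, according
to the transition and to whether the timer is at its ceiling. The conditions
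in Step~3 are therefore guards of the required form. By construction the
devices are local controllers and local preemptors.

Let $N$ be firmly feasible, so the initial state is in $W_N$. We show that at
a state of $W_N$ the devices jointly allow an eligible event exactly when its
successor is in $W_N$. An uncontrollable event is never blocked, and its
successor is in $W_N$. A prohibitible event is blocked by its controller
exactly when its successor is outside $W_N$. If the $\tick$-successor is in
$W_N$, no preemptor blocks $\tick$. If it is outside $W_N$, the fallback of a
winning strategy is an eligible forcible event $\alpha$ leading into $W_N$,
and $\LOC^P_\alpha$ blocks $\tick$.

Induction on strings and Lemma~\ref{lem:game} give equality of the closed
languages. The marked languages agree because all devices have the marking of
$\G_N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
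In the initial configuration all occupied phases are $0$. The initial
configuration at resolution $N$ is thus a coarsening of the one at $N'$, and
(a) follows from Lemma~\ref{lem:imitate}.

For $N\ge3$, consider the frame $\{0\},\{1,\dots,N-1\}$ for the initial
configuration. Its grid game does not depend on $N$. If some resolution is
firmly feasible, the supervisor wins this game, by (a) and
Lemma~\ref{lem:togrid}. If the supervisor wins it, then $1+4^{D(2)}$ is
firmly feasible, by Lemma~\ref{lem:fromgrid}. By Lemma~\ref{lem:drift} the
game can be solved in exponential time. This proves the upper bounds in (b)
and (c). The lower bounds are proved in the Appendix.
\end{proof}

\subsection{Ordinary Nonblocking}

Firmness cannot be dropped from these results. Without it, the decisions of
the optimal supervisor can depend on $N$ in any way that is computable in
time polynomial in $N$.

\begin{thm}\label{thm:univ}
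Let $R\subseteq\{(N,t): N\ge2,\ 0\le t<N\}$ be decidable in time $N^{O(1)}$.
From a decision algorithm and its time bound one can construct a plant with
no forcible events, all finite time bounds in $\{0,1\}$, and a prohibitible
event $\beta$, such that:
\begin{enumerate}
\item[(i)] $N$ is feasible if and only if $(N,t)\in R$ for some $t$;
\item[(ii)] for $0\le t<N$, the string $\tick^t\beta$ belongs to $L(\G_N)$,
and it belongs to $L(\SUP_N)$ if and only if $(N,t)\in R$.
\end{enumerate}
\end{thm}

The proof is in the Appendix.

\begin{cor}\label{cor:neg}
Under ordinary nonblocking, the following hold.
\begin{enumerate}
\item[(a)] A subset of $\{2,3,\dots\}$ is the set of feasible resolutions of
some plant if and only if membership of $N$ is decidable in time $N^{O(1)}$.
\item[(b)] It is undecidable whether a plant has a feasible resolution.
\item[(c)] There is a plant for which, at infinitely many feasible $N$, every
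localization of $\SUP_N$ by timer automata contains a controller of size
$\Omega(\log N/\log\log N)$. This holds even if the automata and their
constants are chosen separately for each $N$.
\end{enumerate}
\end{cor}

\begin{proof}
(a) For a fixed plant, $\G_N$ has $N^{O(1)}$ states, and the usual
elimination of uncontrollable and blocking states takes polynomial time.
Conversely, apply Theorem~\ref{thm:univ} with $R$ independent of $t$.

(b) Let $(N,t)\in R$ mean that a given Turing machine halts within $N$ steps.

(c) Let $(N,t)\in R$ mean that the binary digit of weight $2^t$ in $N$ is
$1$. Every $N\ge2$ is feasible. As there are no forcible events,
$\tick^t\in L(\SUP_N)$ for $t<N$. The controller for $\beta$ must therefore
allow $\tick^t\beta$ exactly when that digit is $1$. As $N$ ranges over
$[2^h,2^{h+1})$, these controllers exhibit $2^h$ different behaviors on the
strings with $t<h$. On such strings all constants and ceilings can be clipped
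to $[-h,h]$ without effect. Up to renaming, there are at most $(O(s+h))^s$
timer automata of size at most $s$ with such constants. Hence one of the
controllers has size $\Omega(h/\log h)$.
\end{proof}

\section{Case Study: Ordered Delivery}\label{sec:case}

Three machines each process one part. Machine $i$ starts with the forcible
and prohibitible event $\alpha_i$, with bounds $(0,\infty)$. It finishes with
the uncontrollable event $\beta_i$, with bounds $(2,2)$. A watchdog $\omega$
with bounds $(3,3)$ is active from the start until all parts are finished.
The marked behaviors are those in which $\beta_1,\beta_2,\beta_3$ occur in
this order and $\omega$ does not occur.

Let $\alpha_i$ occur at tick count $t_i$, so that $\beta_i$ occurs at
$t_i+2N$. Uncontrollable events at the same tick count can occur in either
order. The supervisor must therefore ensure
\[
0\le t_1<t_2<t_3\le N-1,
\]
and this condition is also sufficient. It follows that $\SUP_N$ is firmly
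nonblocking, and that $N$ is feasible exactly when $N\ge3$.

The closed loop visits at least $N\binom N3$ states of $\G_N$, since the
timers determine $t_1,t_2,t_3$ and the current time throughout the second
time unit. Some local preemptor must allow the first $N-3$ consecutive ticks
and block the next. Without timers it therefore needs at least $N-2$ states.

With timers, the following rules can be read off directly and are optimal for
all $N\ge3$.
\begin{itemize}
\item The controller for $\alpha_1$ never blocks it.
\item For $i=2,3$, the controller for $\alpha_i$ allows it when machine $i-1$
is working and $x_{\beta_{i-1}}\ge1$.
\item The preemptor for $\alpha_i$ blocks $\tick$ when $\alpha_i$ has not
occurred and $x_\omega\ge N-4+i$.
\end{itemize}
Both terms of a threshold $iN+j$ are needed. The first expresses physical
durations, and the second reserves the individual ticks that prevent ties.

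\section{Conclusions}\label{sec:concl}

For TDES with untimed marking and specification, we have determined how
optimal supervision depends on the resolution of the clock. Under firm
nonblocking, and so for all safety problems, one finite local logic is
optimal at every feasible resolution, and an adequate resolution can be
computed whenever one exists. Under ordinary nonblocking, reliance on ties
permits every dependence on $N$ that is computable in time polynomial in $N$.
It remains open whether the bound \eqref{eq:C} can be made elementary, and
whether uniform localization is possible when the events observed by each
device are prescribed.

\begin{thebibliography}{99}\small

\bibitem{AKY} P.A. Abdulla, P. Kr\v{c}\'al, and W. Yi. Sampled semantics of
timed automata. \emph{Logical Methods in Computer Science}, 6(3), 2010.

\bibitem{AHV} R. Alur, T.A. Henzinger, and M.Y. Vardi. Parametric real-time
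reasoning. In \emph{Proc. STOC}, 1993.

\bibitem{BP} A. Bhaskar and M. Praveen. Realizability problem for constraint
LTL. In \emph{Proc. TIME}, 2022.

\bibitem{BW} B.A. Brandin and W.M. Wonham. Supervisory control of timed
discrete-event systems. \emph{IEEE Trans. Automatic Control}, 39(2), 1994.

\bibitem{CW} K. Cai and W.M. Wonham. Supervisor localization: a top-down
approach to distributed control of discrete-event systems. \emph{IEEE Trans.
Automatic Control}, 55(3), 2010.

\bibitem{CHR} F. Cassez, T.A. Henzinger, and J.-F. Raskin. A comparison of
control problems for timed and hybrid systems. In \emph{Proc. HSCC}, 2002.

\bibitem{CKS} A.K. Chandra, D.C. Kozen, and L.J. Stockmeyer. Alternation.
\emph{Journal of the ACM}, 28(1), 1981.

\bibitem{CHL} K. Chatterjee, F. Horn, and C. L\"oding. Obliging games. In
\emph{Proc. CONCUR}, 2010.

\bibitem{EFK} L. Exibard, E. Filiot, and A. Khalimov. Church synthesis on
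register automata over linearly ordered data domains. In \emph{Proc. STACS},
2021.

\bibitem{GW} P. Gohari and W.M. Wonham. Reduced supervisors for timed
discrete-event systems. \emph{IEEE Trans. Automatic Control}, 48(7), 2003.

\bibitem{HMP} T.A. Henzinger, Z. Manna, and A. Pnueli. What good are digital
clocks? In \emph{Proc. ICALP}, 1992.

\bibitem{JSL} M. Jurdzi\'nski, J. Sproston, and F. Laroussinie. Model
checking probabilistic timed automata with one or two clocks. \emph{Logical
Methods in Computer Science}, 4(3), 2008.

\bibitem{KP} P. Kr\v{c}\'al and R. Pel\'anek. On sampled semantics of timed
systems. In \emph{Proc. FSTTCS}, 2005.

\bibitem{MPS} O. Maler, A. Pnueli, and J. Sifakis. On the synthesis of
discrete controllers for timed systems. In \emph{Proc. STACS}, 1995.

\bibitem{Piterman} N. Piterman. From nondeterministic B\"uchi and Streett
automata to deterministic parity automata. \emph{Logical Methods in Computer
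Science}, 3(3), 2007.

\bibitem{Rackoff} C. Rackoff. The covering and boundedness problems for
vector addition systems. \emph{Theoretical Computer Science}, 6(2), 1978.

\bibitem{RRF} A. Rashidinejad, M. Reniers, and M. Fabian. Supervisory control
synthesis of timed automata using forcible events. arXiv:2102.09338, 2021.

\bibitem{SBMR} O. Sankur, P. Bouyer, N. Markey, and P.-A. Reynier. Robust
controller synthesis in timed automata. In \emph{Proc. CONCUR}, 2013.

\bibitem{ZCGWW} R. Zhang, K. Cai, Y. Gan, Z. Wang, and W.M. Wonham.
Supervision localization of timed discrete-event systems. \emph{Automatica},
49(9), 2013. arXiv:1305.1439.

\bibitem{Zielonka} W. Zielonka. Infinite games on finitely coloured graphs
with applications to automata on infinite trees. \emph{Theoretical Computer
Science}, 200, 1998.

\end{thebibliography}

\appendix
\section{Appendix}

We prove Theorem~\ref{thm:univ} and the lower bounds in
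Theorem~\ref{thm:rate}. In every plant constructed below, each cycle of
$\G_N$ contains a $\tick$, as is customarily required of a TDES.

\subsection{Pebble Programs}

A \emph{pebble program} is a finite directed graph on which two players,
$\exists$ and $\forall$, move finitely many pebbles on the cycle
$\mathbb Z_N$. All pebbles start at $0$. Each internal node belongs to one
player and has at least one outgoing edge. At a \emph{choice node} its owner
selects an edge. At a \emph{placement node} its owner puts a specified pebble
anywhere and follows the single outgoing edge. Each leaf is labeled
\emph{true}, \emph{false}, a test, or a negated test. The tests are
$\ord(i,j)$ and $\ord(i,j,h)$, which state that the named pebbles occupy
distinct points and lie in this cyclic order. Thus $\ord(i,j)$ just says that
$i$ and $j$ are apart. A \emph{position} is a node together with the
locations of the pebbles.

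We turn a program into a plant without forcible events. Each internal node is
an unmarked activity. Each edge is a separate event with bounds $(1,\infty)$,
prohibitible if it belongs to $\exists$ and uncontrollable otherwise. Pebble
$i$ is an uncontrollable event $e_i$ with bounds $(1,1)$, selflooped at every
internal node except those that place $i$. While active, $e_i$ occurs exactly
every $N$ ticks, and its phase is the location of the pebble. Leaving a
placement node restarts $e_i$ at the current phase. An edge event can be
taken at any phase, and at a nonurgent state if desired.

The leaves \emph{true} and \emph{false} are a marked and an unmarked sink,
respectively. A test leaf is a monitor that keeps all $e_i$ active and
remembers which tested event occurred last. If the next tested event is not
its cyclic successor in the test, the monitor enters a sink. For a test, the
monitor is marked and its sink is unmarked. For a negated test, the marking
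is reversed.

If $\ord$ holds, the tested events occur at distinct phases in the prescribed
order, and the sink is unreachable. If $\ord$ fails, either the order is
wrong or two tested events have the same phase. In the latter case the plant
can execute these two consecutively in one order, and in the opposite order
one period later. In both cases the sink is reachable from every state of the
monitor with these phases.

Call a state \emph{viable} if it belongs to the largest set of states that is
closed under $\tick$ and uncontrollable events, and within which a marked
state can always be reached. Since nothing is forcible, $\SUP_N$ consists of
the paths that stay in viable states. By the previous paragraph, a state at
the entry of a leaf is viable exactly when the leaf is true.

\begin{lem}\label{lem:pebble}
If $\exists$ can force a true leaf from a position, all states representing
that position are viable. If $\forall$ can force a false leaf, none is
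viable.
\end{lem}

\begin{proof}
Use induction on the number of moves needed. Ticks and pebble events do not
change the position, and by using them the plant can make any move of the
program available.

Suppose $\exists$ can force a true leaf. At an $\exists$-node some move leads
to viable states, and all moves are prohibitible. At a $\forall$-node all
moves lead to viable states. In either case, the states representing the
position can be added to the viable set without destroying its defining
properties. They are therefore viable.

Suppose $\forall$ can force a false leaf. At a $\forall$-node, ticks and
uncontrollable events lead to a nonviable state. At an $\exists$-node, the
activity is unmarked and every exit leads to a nonviable state. In either
case no representing state is viable.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:univ}}

With $N$ and $t$ in unary, $R$ is decidable in polynomial time, and hence in
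alternating logarithmic space \cite{CKS}. A step counter makes all branches
halt. For $N\ge2$, a fixed number of registers over $\mathbb Z_N$, with
increment, decrement and zero test, can simulate the input head and a work
tape of $O(\log N)$ bits in the usual way. Thus there is an alternating
register machine, independent of $N$, which starts with $t$ in its first
register and $0$ in the others, halts on all branches, and accepts exactly
when $(N,t)\in R$.

We simulate it by a pebble program with one pebble per register, a pebble $o$
that stays at $0$, and auxiliary pebbles $y,z$. Branching uses choice nodes,
and acceptance and rejection are the constant leaves.
\begin{itemize}
\item For a zero test of $r$, player $\exists$ states the answer. Player
$\forall$ either continues or checks it, using $\ord(o,r)$ or its negation.
\item For an increment of $r$, player $\exists$ places $y$. Player $\forall$
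may test $\ord(r,y)$, or place $z$ and test $\neg\ord(r,z,y)$, or continue.
All these checks succeed exactly when $y=r+1$. Next $\exists$ places $r$, and
$\forall$ may test $\neg\ord(r,y)$ or continue.
\item A decrement is symmetric.
\end{itemize}
The program begins at a node, never revisited, where $\exists$ places the
first register. Next $\exists$ places $y$ and $\forall$ may test $\ord(o,y)$,
which excludes $N=1$. Then the simulation starts.

Suppose the first placement is at $t$. If $(N,t)\in R$, player $\exists$
forces a true leaf by simulating an accepting computation honestly. Otherwise
$\forall$ forces a false leaf, by challenging the first incorrect step or
following a rejecting strategy.

Call the first edge event $\beta$, and change its bounds to $(0,\infty)$. For
$t<N$, the string $\tick^t\beta$ is possible and places the first register at
$t$. By Lemma~\ref{lem:pebble}, it leads to a viable state exactly when
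$(N,t)\in R$. The states at the initial node are viable exactly when such a
$t$ exists. This proves (i) and (ii). \hfill$\square$

\subsection{Lower Bounds in Theorem~\ref{thm:rate}}

(b) Consider a program with three pebbles. The left end of an arc is
initially at $0$, and $\exists$ places the right end. The following is then
repeated $h\ge1$ times. Player $\exists$ places the free pebble. Player
$\forall$ either tests that it lies strictly inside the arc, or selects one
of the two subarcs as the new arc. After $h$ repetitions the program reaches
\emph{true}. Its plant has $O(h)$ activities, constant $k$, and $M=1$.

If $N\le2^h$, the initial arc is shorter than $2^h$. By selecting the shorter
subarc each time, $\forall$ forces a false test. By Lemma~\ref{lem:pebble},
$N$ is not feasible, and so not firmly feasible.

If $N>2^h$, player $\exists$ starts with an arc of length $2^h$ and bisects.
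This also wins the control game. The supervisor uses $\tick$ as fallback. It
requests $\tick$ until the desired edge event is eligible at the desired
phase, and then requests that event; at a $\forall$-node any edge will do.
Only finitely many pebble events occur between ticks, so a plant that
eventually always complies must leave every internal node. The program is
acyclic and has no negated tests, so such a play ends in marked states. The
least firmly feasible resolution is therefore $2^h+1$.

(c) A \emph{countdown game} consists of a finite graph with positive integer
edge weights, an initial vertex, and a target $c\ge1$, with numbers in
binary. In each move, Player~1 chooses the weight $d$ of some outgoing edge,
and Player~2 chooses an outgoing edge of that weight. Player~1 wins if the
accumulated weight ever equals $c$. Deciding the winner is EXPTIME-complete
\cite{JSL}.

We simulate a move in $2d$ time units. It begins by activating an
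uncontrollable window event with bounds $(1,1)$. Before the window event
occurs, the supervisor must select $d$ by a forcible and prohibitible event
with bounds $(0,\infty)$; otherwise the plant enters a failure sink. The
window event then activates one uncontrollable event with bounds
$(2d-1,2d-1)$ for each outgoing edge of weight $d$. The first of these to
occur ends the move.

Two further uncontrollable events are active from the start until they occur,
with bounds $(2c-1,2c-1)$ and $(2c+1,2c+1)$. The second leads to the failure
sink. A move that ends after the first and before the second leads to a safe
sink. All activities except the failure sink are marked, so this is a safety
problem of polynomial size.

Moves end at even numbers of time units. Failure is thus avoided exactly when
some move ends at time $2c$. Hence every resolution is firmly feasible if
Player~1 wins, and none is otherwise. \hfill$\square$

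\end{document}
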